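\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}[1]{1_{\{#1\}}}

\title{Duality and DeepMartingale for Optimal Switching with Exponentially Many Regimes: A Dichotomy for the Number of Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
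The dual method of Ye and Wong for optimal switching at finitely many dates, with uncontrolled state, uses one martingale and one neural network per regime. A fleet of $m$ units has exponentially many regimes, so we ask how many martingales an upper bound needs. For rewards of bounded oscillation on any filtration, we compare the best bound from $r$ martingales, in both directions, with the value of an insider who is only weakly informed about the future. We then classify fleets by their interactions, assuming that the switching costs of a unit satisfy the strict triangular condition. If the units do not interact, or have two levels and supermodular interactions, then $O(m)$ martingales give the exact value. In every other case there are Brownian fleets, with bounded Lipschitz data and a fixed number of dates, on which the perfect-information bound is too high by at least $cm$ and any $r$ martingales lower it by at most $C\log(rm)$. In the two-level supermodular case we also construct ReLU networks whose dual bound is within $\varepsilon$ of the value. For a fixed number of dates, and under approximation and stability assumptions on the data, their size is polynomial in the dimension, the size of the fleet and $1/\varepsilon$.
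\end{abstract}

\section{Introduction}

In optimal switching, an operator moves between finitely many regimes and pays for each move. In high dimension, a computed policy gives a lower bound on the value, and its quality has to be certified by an upper bound. For optimal stopping such bounds come from martingale duality \cite{Rogers,HK}, which extends to dynamic programs as information relaxation \cite{BSS}. Ye and Wong \cite{YW} developed this approach for switching. They attach a martingale to each regime and prove strong duality. Building on \cite{Gonon,DM}, they also show, under structural assumptions and for fixed numbers of regimes and dates, that ReLU networks of size polynomial in the dimension and in $1/\varepsilon$ suffice to represent these martingales.

The number of regimes is a second source of dimension. A single power plant has a few operating modes \cite{CL}, but a fleet of $m$ plants, each on or off, has $2^m$. One martingale per regime is then out of reach. The natural remedy is to write all the martingales as combinations of $r$ shared ones. Whether the dual method scales in this way depends on how large $r$ must be.

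For convex problems, a penalty that is linear in the decisions is already tight \cite{RW,BS}. With integer decisions it can leave a gap \cite{DR}. Ye, Zhu and Zhou \cite{YZZ} study penalties generated by additive value approximations, and Daryalal, Bodur and Luedtke \cite{DBL} describe the dual value when the multipliers are confined to a given basis. The closest work is that of Cifuentes, Dey and Xu \cite{CDX}. They close the Lagrangian gap of binary programs by attaching multipliers to monomials in the shared variables, of which there may be exponentially many. All these results concern prescribed features. We know of no earlier lower bound for martingale duals that holds for every choice of features of the regime. The question resembles the one that Yannakakis \cite{Yan} asked about linear programming formulations.

\medskip
\noindent\textbf{This paper proves three main results.}
\begin{itemize}
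\item[(i)] \emph{Duality with few martingales} (Theorem~\ref{thm:insider}). If the reward has bounded oscillation, the best bound from $r$ martingales is bounded above and below, with explicit errors, by the values of weakly informed insiders. When the oscillation, the number of dates and the logarithm of the number of regimes are polynomial, polynomially many martingales suffice if and only if inverse-polynomial foresight is nearly worthless.

\item[(ii)] \emph{A dichotomy for fleets} (Theorem~\ref{thm:dichotomy}). Fix the levels of a unit, a strictly triangular cost matrix and a finite catalogue of interactions. Either $O(m)$ martingales always close the gap between the perfect-information bound and the value, or there are fleets on which this gap has order $m$ and $r$ martingales close only $O(\log(rm))$ of it. The first alternative holds exactly for non-interacting units and for two-level units with supermodular interactions. With three or more levels, every genuine interaction leads to the second.

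\item[(iii)] \emph{Expressivity in both dimensions} (Theorem~\ref{thm:express}). Consider two-level supermodular Brownian fleets with a fixed number of dates, whose data satisfy Assumption~\ref{as:data}. Networks of size polynomial in the state dimension, the size of the fleet and $1/\varepsilon$ give an upper bound within $\varepsilon$ of the value, and the pathwise maximization takes polynomial time. On the hard fleets of (ii), a shared network with one linear output layer per regime needs exponential width, whatever its depth.
\end{itemize}

Several ideas are borrowed. Result (i) is analogous to the relation between approximate rank and factorization norms in communication complexity \cite{LS}, and one direction uses Maurey's sampling argument \cite{Pisier}. The positive half of (ii) combines convex duality \cite{RW} with the Lov\'asz extension \cite{Lovasz}. The negative half uses gadgets of the kind found in dichotomies for valued constraint satisfaction \cite{KZ}, and the link between codes and small-bias distributions \cite{NN}. Result (iii) uses sampled scenario trees \cite{Shapiro} and the conversion of Monte Carlo averages into networks \cite{GHJW}.

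Section~\ref{sec:form} sets up the restricted dual problem and the fleets. Section~\ref{sec:dual} contains the duality theorem and the dichotomy, and Section~\ref{sec:deep} treats neural networks. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations}

We work on a filtered probability space with dates $t_n=nT/N$, $n=0,\dots,N$. We abbreviate $\F_{t_n}$ to $\F_n$, assume that $\F_0$ is trivial, and put $\E_n=\E[\,\cdot\mid\F_n]$ and $\Delta M_n=M_{t_{n+1}}-M_{t_n}$. For a measure $\nu$ and a function $u$ on a finite set, $\nu(u)=\sum_j\nu(j)u(j)$. A function of several arguments is \emph{additive} if it is a sum of functions of one argument. A function $\psi$ on $\{0,1\}^k$ is \emph{supermodular} if $\psi(a\vee b)+\psi(a\wedge b)\ge\psi(a)+\psi(b)$. The size of a network is its number of nonzero parameters.

\section{Problem formulation and restricted dual}\label{sec:form}

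\subsection{Optimal switching and its dual}

Let $\J$ be a set of $J\ge2$ regimes, with adapted integrable running payoffs $f^j$, switching costs $l_{ij}$ and terminal payoffs $\Phi^j$. Fix the initial regime $j_{-1}$. In the regime-decision formulation of \cite{YW}, a path $j=(j_0,\dots,j_{N-1})\in\J^N$ earns
\[
R(j)=\sum_{n=0}^{N-1}\Big(\int_{t_n}^{t_{n+1}}f^{j_n}(t)\,dt-l_{j_{n-1}j_n}(t_n)\Big)+\Phi^{j_{N-1}}.
\]
The value $Y$ is the supremum of $\E R(j)$ over adapted paths. For a family $M=(M^j)_{j\in\J}$ of martingales, put
\[
U(M)=\max_{j\in\J^N}\Big(R(j)-\sum_{n=0}^{N-1}\Delta M_n^{j_n}\Big).
\]
Then $Y\le\E U(M)$. Equality holds for the \emph{Doob family}, in which $\Delta M^j_n$ is the conditionally centered sum of the payoff of period $n$ in regime $j$ and the value at $t_{n+1}$ in regime $j$ \cite{YW,BSS}. Both facts follow by backward induction and need no triangular condition on $l$.

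\begin{definition}[Rank]
A martingale family has \emph{rank at most $r$} if, for every $n$,
\[
\Delta M_n^j=\sum_{k=1}^r\phi_n^k(j)\,\zeta_n^k,\qquad j\in\J,
\]
with $\F_n$-measurable loadings $\phi^k_n(j)$ and $\F_{n+1}$-measurable $\zeta^k_n$. The \emph{restricted dual value} is
\[
D(r)=\inf\{\E U(M):M\text{ has rank at most }r\}.
\]
\end{definition}

This is our meaning of a bound from $r$ martingales. The loadings may be tailored to the problem and may depend on the past. They need not be bounded or computable. The function $D$ decreases from the perfect-information bound $D(0)=\E\max_jR(j)$ to $D(J)=Y$.

\subsection{Fleets}

Fix a finite set $S$ of at least two \emph{levels} and a cost matrix $\ell$ on $S$ satisfying the strict triangular condition
\begin{equation}\label{eq:tri}
\ell(s,s)=0,\qquad \kappa:=\min_{s\ne s',\ s'\ne s''}\big(\ell(s,s')+\ell(s',s'')-\ell(s,s'')\big)>0.
\end{equation}
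Fix also a finite \emph{catalogue} $\Gamma$ of functions $\psi:S^k\to\R$, where $k$ may depend on $\psi$.

\begin{definition}[Fleet]
A \emph{fleet} of $m$ units is a switching problem with $\J=S^m$ and
\[
l_{ij}=\sum_{u=1}^m\ell(i(u),j(u)),\qquad
f^j(t)=\sum_{u=1}^mg_u(t,j(u))+\sum_{e\in\mathcal E}w_e(t)\,\psi_e(j(e)).
\]
Here $j(u)$ is the level of unit $u$. Each \emph{interaction} $e$ in the finite set $\mathcal E$ applies some $\psi_e\in\Gamma$ to the levels $j(e)$ of a tuple of distinct units. The \emph{margins} $g_u$ and the \emph{weights} $w_e\ge0$ are adapted and integrable. The terminal payoff has the same form as $f^j$.
\end{definition}

For $S=\{0,1\}$, the interaction $\psi(a,b)=ab$ describes complements, such as a mine and its smelter. The interaction $-ab$ describes substitutes, such as two plants that serve the same demand.

\section{Duality with few martingales}\label{sec:dual}

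\subsection{Weakly informed insiders}

An \emph{insider} is an $\F_N$-measurable random probability $q$ on $\J^N$. On an extension of the probability space, let $\bj$ be a path with conditional law $q$ given $\F_N$, and put
\[
q_n(j)=\PP(\bj_n=j\mid\F_{n+1}),\qquad \nu_n(j)=\PP(\bj_n=j\mid\F_n).
\]
The \emph{foresight} of the insider is
\begin{equation}\label{eq:alpha}
\alpha(q)=\sum_{n=0}^{N-1}\sup_u\E\big|q_n(u)-\nu_n(u)\big|,
\end{equation}
where the $n$th supremum is over $\F_n$-measurable functions $u:\J\to[-1,1]$. Each term is a conditional form of Rosenblatt's mixing coefficient \cite{Ros} between the current regime and the next period's information. Adapted paths have no foresight. Define
\[
I(\alpha)=\sup\{\E R(\bj):\alpha(q)\le\alpha\}.
\]

\begin{theorem}[Restricted duality]\label{thm:insider}
Consider any switching problem with $\max_jR(j)-\min_jR(j)\le H$ a.s., for a constant $H>0$. For all $r\ge1$ and $\alpha>0$,
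\[
I(\alpha)-4Hr\sqrt{N\alpha}\ \le\ D(r)\ \le\ I(\alpha)+\frac{3NH}{\alpha}\sqrt{\frac{\log J}{r}}.
\]
\end{theorem}

By the left inequality, one insider defeats all families of low rank at once. By the right inequality, such insiders are the only obstruction.

\begin{corollary}\label{cor:poly}
Consider switching problems indexed by $s\in\mathbb N$, with $N$, $H$ and $\log J$ bounded by a polynomial in $s$. The following are equivalent.
\begin{itemize}
\item[(i)] For some $k\in\mathbb N$, $D(\lceil(2s/\varepsilon)^k\rceil)\le Y+\varepsilon$ for all $s$ and $\varepsilon\in(0,1]$.
\item[(ii)] For some $k\in\mathbb N$, $I((2s/\varepsilon)^{-k})\le Y+\varepsilon$ for all $s$ and $\varepsilon\in(0,1]$.
\end{itemize}
\end{corollary}

\subsection{Strong duality for supermodular fleets}\label{sec:super}

Let $S=\{0,1\}$ and let all members of $\Gamma$ be supermodular. A path is then a vector $a=(a_{n,u})\in\{0,1\}^{Nm}$, and we can write
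\begin{equation}\label{eq:terms}
R(a)=\sum_{k=0}^N\sum_{\tau\in\T_k}w_\tau\psi_\tau(a).
\end{equation}
The terms in $\T_k$ are the payoffs earned on $[t_{k-1},t_k]$, the switching costs paid at $t_k$ and, for $k=N$, the terminal payoffs. For $\tau\in\T_k$, the weight $w_\tau\ge0$ is $\F_k$-measurable. The function $\psi_\tau$ comes from a fixed finite list of supermodular functions and acts on coordinates of $a_{k-1}$ and $a_k$. Indeed, an integrated margin splits into its positive and negative parts, and $-\ell$ is supermodular because \eqref{eq:tri} gives $\ell(0,1)+\ell(1,0)>0$.

By \cite{Lovasz}, each $\psi_\tau$ has a polytope $P_\tau\subset\R^{Nm}$, supported on the coordinates on which $\psi_\tau$ acts, such that
\begin{equation}\label{eq:lovasz}
\int_0^1\psi_\tau(\one{y>\theta})\,d\theta=\psi_\tau(0)+\min_{p\in P_\tau}\langle p,y\rangle,\qquad y\in[0,1]^{Nm}.
\end{equation}
The indicator is taken coordinatewise. Call an $\F_N$-measurable collection $p=(p_\tau)$ \emph{feasible} if $p_\tau\in w_\tau P_\tau$ for every $\tau$. Writing $(p_\tau)_n\in\R^m$ for the block of date $n$, define
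\[
\sigma_n=\sum_\tau(p_\tau)_n,\qquad
\xi_n=\sum_{\tau\in\T_{n+1}}(p_\tau)_n,\qquad
F(p)=\E\Big[R(0)+\sum_{n,u}(\E_n\sigma_{n,u})^+\Big].
\]

\begin{lemma}[One martingale per unit]\label{lem:super}
For feasible $p$, the family $\Delta M^j_n=\langle j,\E_{n+1}\xi_n-\E_n\xi_n\rangle$ satisfies $\E U(M)\le F(p)$. Moreover, $\min_pF(p)=Y$.
\end{lemma}

\begin{remark}[The Doob family does not have low rank]
Let $\ell(0,1)=\ell(1,0)=1$ and $N=2$, with units $0,\dots,m$. Suppose that the only payoff is $j(0)(1-w_0+\sum_{u\ge1}w_uj(u))$, earned in the second period, where the $w_u$ are independent, uniform on $[0,1]$ and revealed at $t_1$. If unit $0$ is off and the others are at $x\in\{0,1\}^m$, the value at $t_1$ is $(\sum_uw_ux_u-w_0)^+$. For $x\ne0$ these functions have kinks on distinct hyperplanes, so they are linearly independent modulo constants. The Doob family therefore has rank at least $2^m-1$, while Lemma~\ref{lem:super} gives a tight family of rank at most $m+1$. Unlike the Doob family, the latter depends on the initial regime and is only claimed to be tight in expectation.
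\end{remark}

\subsection{Encoding quadratic problems in a fleet}

\begin{definition}
The catalogue $\Gamma$ is \emph{tame} if all its members are additive, or if $|S|=2$ and all its members are supermodular.
\end{definition}

Any other catalogue can express a general quadratic problem of bounded degree in binary variables, some of which must be chosen before the data are seen. With three or more levels this is true even for complements, because the switching costs can be used to negate a stored bit.

\begin{lemma}[Encoding]\label{lem:encode}
Suppose that $\Gamma$ is not tame. Let $\Delta\in\mathbb N$, $N=6\Delta+1$ and $t_n=n$. There are $\gamma,C>0$, depending only on $S,\ell,\Gamma,\Delta$, with the following property. Let
\begin{equation}\label{eq:energy}
\Psi(b)=\sum_{uv}\lambda_{uv}\one{b_u=b_v}+\sum_{v\in V}h_v(b_v),\qquad b\in\{0,1\}^V,
\end{equation}
where $uv$ runs over the edges of a graph on $V$ of degree at most $\Delta$, the $\lambda_{uv}\in[0,\Delta]$ are deterministic, and the $h_v$ are $\F_1$-measurable with $|h_v|\le\Delta$. For $V_0\subset V$ and $x\in\{0,1\}^{V_0}$, put
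\[
Q(x)=-\gamma\min\{\Psi(b):b|_{V_0}=x\}.
\]
For every $m\ge C|V|$ there are a fleet of $m$ units and deterministic maps $\iota:\{0,1\}^{V_0}\to\J$ and $\mathrm x:\J\to\{0,1\}^{V_0}$ such that
\begin{equation}\label{eq:encode}
R(j)\le Q(\mathrm x(j_0))\quad\text{for all }j,\qquad \max\{R(j):j_0=\iota(x)\}=Q(x).
\end{equation}
Each coordinate of $\iota(x)$ depends on at most one bit of $x$. Each unit takes part in at most $C$ interactions, the weights are constants in $[0,C]$, and $\Phi=0$. On each period, each margin is a fixed tent function of time multiplied by a coefficient bounded by $C$. These coefficients are deterministic, except that on $[1,2]$ they may contain one summand $-\gamma h_v(b)$.
\end{lemma}

All rewards of this fleet are $\F_1$-measurable, so \eqref{eq:encode} gives
\begin{equation}\label{eq:twostage}
Y=\max_x\E Q(x),\qquad D(0)=\E\max_xQ(x).
\end{equation}

\subsection{The dichotomy}

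\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\ell$ satisfy \eqref{eq:tri}.
\begin{itemize}
\item[(i)] If $\Gamma$ is tame, then every fleet, on any filtration and with any number of dates, satisfies
\[
D\big(m(|S|-1)\big)=Y.
\]
The infimum is attained by a family that is additive over the units. Given its increments and the integrated data, $U(M)$ can be computed in time polynomial in $N$, $m$ and $|\mathcal E|$.

\item[(ii)] If $\Gamma$ is not tame, there are $c,C,m_0>0$, depending only on $S,\ell,\Gamma$, such that for every $m\ge m_0$ some fleet of $m$ units satisfies
\[
D(0)\ge Y+cm,\qquad D(r)\ge D(0)-C\log(rm)\quad\text{for all }r\ge1.
\]
Its number of dates is an absolute constant, and its filtration is that of a Brownian motion $W$ of dimension $d\le m$. Each unit takes part in at most $C$ interactions, with constant weights in $[0,C]$. The margins are functions of $(t,X_t)$, where $X_t=\sqrt3\int_0^t(1-s)^+dW_s$. They are bounded by $C$ and are $C$-Lipschitz.
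\end{itemize}
\end{theorem}

\begin{remark}
In (ii), polynomially many martingales close a fraction $O(m^{-1}\log m)$ of the gap, and closing half of it takes $e^{\Omega(m)}$. This is the right order, since $D(|S|^m)=Y$. Part (ii) is a worst-case statement and does not say that every fleet built from $\Gamma$ is hard. The theorem also does not cover costs such as $\ell(s,s')=|s-s'|$ on three ordered levels, for which \eqref{eq:tri} fails.
\end{remark}

\section{DeepMartingale solver for fleets}\label{sec:deep}

\subsection{Expressivity under ReLU activation}

Let the filtration be generated by a $d$-dimensional Brownian motion $W$, and put $\mathfrak n=d+m+|\mathcal E|$. For $k=1,\dots,N$, let $\chi_k=\chi_k(W)$ be the vector of all margins and weights integrated over $[t_{k-1},t_k]$, together with the terminal coefficients if $k=N$. For an independent copy $W'$ of $W$ and $\rho\in[0,1]$, put $W^\rho=\rho W+\sqrt{1-\rho^2}\,W'$.

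\begin{assumption}\label{as:data}
There are constants $c_0,q_0\ge1$ such that the following hold for every $\delta\in(0,1]$, with $\Theta=c_0(\mathfrak n/\delta)^{q_0}$.
\begin{itemize}
\item[(a)] There is a uniform grid of at most $\Theta$ cells that contains the dates. For each $k$ there is a ReLU network $\hat\chi_k$, whose inputs are the increments of $W$ on this grid up to $t_k$, such that $\E\|\hat\chi_k-\chi_k\|\le\delta$. Its size and its outputs are bounded by $\Theta$.
\item[(b)] $\E\|\chi_k(W^\rho)-\chi_k(W)\|\le\delta$ for all $k$ whenever $1-\rho\le1/\Theta$.
\end{itemize}
\end{assumption}

For example, let $X$ be a Brownian motion, or a geometric Brownian motion whose initial values, drifts and volatilities are bounded coordinatewise. Let the coefficients be ReLU networks in $(t,X_t)$ whose sizes, Lipschitz constants and values at the origin are polynomial in $\mathfrak n$. Then (a) follows from Riemann sums, truncation and piecewise linear interpolation of the exponential, and (b) from the Lipschitz bound. The hard fleets of Theorem~\ref{thm:dichotomy}(ii) also satisfy the assumption.

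\begin{theorem}[DeepMartingale expressivity for fleets]\label{thm:express}
Let $S=\{0,1\}$, let all members of $\Gamma$ be supermodular, and let Assumption~\ref{as:data} hold. There are $\tilde c,\tilde q$, depending only on $N,T,\ell,\Gamma,c_0,q_0$, with the following property. For every $\varepsilon\in(0,1]$ there are a uniform grid $(s_k)$ containing the dates and bounded ReLU networks $z_k$, mapping the increments of $W$ on this grid up to $s_k$ into $\R^{m\times d}$, such that the family
\[
\Delta M^j_n=\sum_{t_n\le s_k<t_{n+1}}\big\langle j,\ z_k(W_{s_{k+1}}-W_{s_k})\big\rangle,\qquad j\in\{0,1\}^m,
\]
satisfies $Y\le\E U(M)\le Y+\varepsilon$. The number of grid points and the total size of the networks are at most $\tilde c(\mathfrak n/\varepsilon)^{\tilde q}$. The maximum defining $U(M)$ can be computed from these increments and the integrated data in polynomial time.
\end{theorem}

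As in \cite{YW}, the exponent depends on the number of dates, and nothing is claimed about training. The networks here take the past of $W$ as input, whereas those of \cite{YW} take only the current time and state.

\subsection{Limits of expressivity}

A natural way to compress the architecture of \cite{YW} is to share the hidden layers and give each regime its own linear output layer.

\begin{corollary}[Shared hidden layers]\label{cor:trunk}
On a fleet of Theorem~\ref{thm:dichotomy}(ii), let
\[
\Delta M^j_n=\sum_{t_n\le s_k<t_{n+1}}\big\langle B_n^jh_k,\ W_{s_{k+1}}-W_{s_k}\big\rangle,
\]
with any grid containing the dates, any $h_k\in L^2(\F_{s_k};\R^w)$ and any $B^j_n\in\R^{d\times w}$. If $\E U(M)\le Y+cm/2$, then $w\ge m^{-2}e^{cm/(2C)}$.
\end{corollary}

One could instead feed the regime into the network as an input. Such a family need not have low rank, and for it we prove only a conditional obstruction. The argument is that of feasible interpolation in proof complexity \cite{Kra}.

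\begin{proposition}[The regime as an input]\label{pro:circuit}
Suppose that $\Gamma$ is not tame, and let $L_0,L_1$ be disjoint languages in NP. For each $k$ such that both contain words of length $k$, there is a fleet of polynomial size in $k$, with an absolute constant number of dates and $D(0)>Y$, whose filtration is generated by one fair coin tossed at $t_1$. It has the following property. If $\E U(M)<D(0)$, and $\lambda(x)$ is the value of $\Delta M_0^{\iota(x)}$ on heads, then
\[
\max_{x\in L_0\cap\{0,1\}^k}\lambda(x)<\min_{x\in L_1\cap\{0,1\}^k}\lambda(x).
\]
Here $\iota$ is the map of Lemma~\ref{lem:encode}.
\end{proposition}

Suppose that on all these fleets $D(0)$ could be improved, by any amount, with increments computed from the regime by Boolean circuits of polynomial size. Then such circuits would separate every disjoint NP pair, and so would invert every injective one-way function \cite{GS}. This holds even if the pathwise maximization is free of charge.

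\appendix
\section{Proofs}\label{sec:proofs}

We use two standard facts. The first is the minimax theorem \cite{Fan}: infimum and supremum commute for a bi-affine function on a product of convex sets, if one set is compact and the function is continuous on it. The second follows from Hoeffding's lemma: if each of $Z_1,\dots,Z_J$ is an average of $r$ i.i.d.\ variables with values in $[-K,K]$, then
\begin{equation}\label{eq:hoeffding}
\E\max_j(Z_j-\E Z_j)\le K\sqrt{2\log J/r}.
\end{equation}

\subsection{Proof of results in Section~\ref{sec:dual}}

\begin{proof}[Proof of Theorem~\ref{thm:insider}]
\emph{Step 1: a well-conditioned basis.}
Fix a family $M$ of rank at most $r$ and an insider with $\alpha(q)\le\alpha$. Let $\alpha_n$ be the $n$th term of \eqref{eq:alpha}, and put
\[
\Lambda_n(j)=\Delta M_n^j-\sum_i\nu_n(i)\Delta M^i_n,\qquad b_n=\max_j\big(-\Lambda_n(j)\big).
\]
The subtracted sum has mean zero and does not depend on $j$. Hence
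\[
\E U(M)=\E\max_j\Big(R(j)-\sum_n\Lambda_n(j_n)\Big).
\]
Since $\nu_n(\Lambda_n)=0$, we have $b_n\ge0$ and $\nu_n(|\Lambda_n|)\le2b_n$.

The function $\Lambda_n$ lies in the span of the $r$ functions $\phi^k_n-\nu_n(\phi^k_n)$. Regard this span as a subspace of $L^1(\nu_n)$, and take an Auerbach basis $(u_k)$, that is, a tuple of unit vectors that maximizes the absolute determinant. By Cramer's rule its coordinate functionals have norm at most one. The basis can be chosen $\F_n$-measurably: partition according to the support of $\nu_n$ and a maximal independent subfamily of the spanning functions, and apply the measurable maximum theorem. Extend each $u_k$ by zero outside the support, and add zero functions to obtain $r$ of them. On the support of $\nu_n$, which a.s.\ carries $q_n$,
\begin{equation}\label{eq:auerbach}
\Lambda_n=\sum_{k=1}^rv_ku_k,\qquad \nu_n(|u_k|)\le1,\qquad |v_k|\le2b_n.
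\end{equation}

\emph{Step 2: the lower bound.}
For $L>0$ let $G_n=\{j:\sum_k|u_k(j)|\le L\}$. By Markov's inequality, $\nu_n(G_n^c)\le r/L$. Define a path $j'$ by keeping $j'_n=\bj_n$ on the event $A_n=\{\bj_n\in G_n,\ b_n\le H\}$, and by taking a maximizer of $-\Lambda_n$ otherwise. Then $R(j')\ge R(\bj)-H$. Each replacement earns $b_n\ge0$, and a replacement with $b_n>H$ pays for the entire loss. Therefore
\begin{equation}\label{eq:path}
R(j')-\sum_n\Lambda_n(j'_n)\ge R(\bj)-H\sum_n\one{\bj_n\notin G_n}-\sum_n\Lambda_n(\bj_n)1_{A_n}.
\end{equation}
We have $\PP(\bj_n\notin G_n)\le r/L$ and $\nu_n(\Lambda_n1_{G_n})=\nu_n(-\Lambda_n1_{G_n^c})\le b_nr/L$. Condition on $\F_{n+1}$, and use \eqref{eq:auerbach} and $|u_k1_{G_n}|\le L$. This gives
\begin{align*}
\E[\Lambda_n(\bj_n)1_{A_n}]&=\E\big[\one{b_n\le H}\,q_n(\Lambda_n1_{G_n})\big]\\
&\le\frac{Hr}L+2H\sum_k\E\big|(q_n-\nu_n)(u_k1_{G_n})\big|\le\frac{Hr}L+2HrL\alpha_n.
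\end{align*}
Taking expectations in \eqref{eq:path} yields $\E U(M)\ge\E R(\bj)-2Hr(N/L+L\alpha)$. The choice $L=\sqrt{N/\alpha}$ proves the left inequality.

\emph{Step 3: mixtures of rank-one families.}
Let $\lambda=H/\alpha$. Call a family \emph{elementary} if
\[
\Delta M^j_n=\lambda\,u_n(j)(v_n-\E_nv_n),
\]
where $u_n$ is $\F_n$-measurable, $v_n$ is $\F_{n+1}$-measurable, and both take values in $[-1,1]$. For such a family,
\[
\E\sum_n\Delta M_n^{\bj_n}=\lambda\sum_n\E\big[v_n\,(q_n-\nu_n)(u_n)\big].
\]
The supremum of the left side over the convex hull $\mathcal K$ of the elementary families is thus $\lambda\alpha(q)$. The insiders form a convex weak$^*$ compact subset of $L^\infty$, so the minimax theorem gives
\[
\inf_{M\in\mathcal K}\E U(M)=\sup_q\big(\E R(\bj)-\lambda\alpha(q)\big).
\]
If $\alpha(q)\le\alpha$, the bracket is at most $I(\alpha)$. Otherwise it is at most $\E R(\bj)-H\le\E\min_jR(j)\le Y\le I(\alpha)$.

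\emph{Step 4: the upper bound.}
Write $M\in\mathcal K$ as a mixture of elementary families. Draw $r$ of them independently according to the mixing weights, and let $M'$ be their average. Then $M'$ has rank at most $r$, and
\[
U(M')\le U(M)+\sum_n\max_j(\Delta M^j_n-\Delta M'^j_n).
\]
Elementary increments are bounded by $2\lambda$. By \eqref{eq:hoeffding} and Fubini's theorem, some draw satisfies $\E U(M')\le\E U(M)+2N\lambda\sqrt{2\log J/r}$. Together with Step 3 this proves the right inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If $D(r)\le Y+\varepsilon$, then $I(\alpha)\le Y+2\varepsilon$ for $\alpha\le\varepsilon^2/(16NH^2r^2)$. If $I(\alpha)\le Y+\varepsilon$, then $D(r)\le Y+2\varepsilon$ for $r\ge9N^2H^2\log J/(\alpha\varepsilon)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
For $\tau\in\T_k$ we have $\E_kp_\tau\in w_\tau P_\tau$, because $w_\tau$ is $\F_k$-measurable. By \eqref{eq:lovasz} at binary points,
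\[
R(a)\le R(0)+\sum_n\Big\langle a_n,\ \E_n\sum_{\tau\in\T_n}(p_\tau)_n+\E_{n+1}\xi_n\Big\rangle.
\]
After subtraction of the penalty, the right side becomes $R(0)+\sum_n\langle a_n,\E_n\sigma_n\rangle$. Maximizing over $a$ gives $\E U(M)\le F(p)$. In particular $F\ge Y$.

Next, $F(p)$ is the maximum of $\E[R(0)+\sum_\tau\langle p_\tau,y\rangle]$ over adapted $y$ with values in $[0,1]^{Nm}$. The feasible set is convex, closed and dominated by an integrable variable, so it is weakly compact in $L^1$. Thus $F$ attains its minimum. By the minimax theorem and \eqref{eq:lovasz},
\[
\min_pF(p)=\sup_y\int_0^1\E R(\one{y>\theta})\,d\theta\le Y,
\]
since each path $\one{y>\theta}$ is adapted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
\emph{Step 1: storing a bit.}
A \emph{label} is an ordered pair $\pi=(\pi_0,\pi_1)$ of distinct levels; the level $\pi_b$ represents the bit $b$. Two labels $\pi,\pi'$ are \emph{linked} if $\pi_0=\pi'_0$ or $\pi_1=\pi_1'$. For any two labels,
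\[
\ell(\pi_b,\pi'_{b'})=\kappa'\one{b\ne b'}+\text{an additive function of }(b,b'),
\]
where $2\kappa'=\ell(\pi_0,\pi_1')+\ell(\pi_1,\pi'_0)-\ell(\pi_0,\pi'_0)-\ell(\pi_1,\pi_1')$. If $\pi_0=\pi'_0=s$, then
\[
2\kappa'=\ell(\pi_1,s)+\ell(s,\pi_1')-\ell(\pi_1,\pi'_1)\ge\kappa.
\]
The case $\pi_1=\pi_1'$ is symmetric. Hence $\kappa'\ge\kappa/2$ for linked labels.

If $|S|\ge3$, any label $(s,t)$ can be joined to any label $(s',t')$ by three links, with repetitions allowed. If $s'\ne t$, pass through $(s',t)$. If $s'=t$, choose $o\notin\{s,t\}$ and pass through $(s,o)$ and $(t,o)$.

\emph{Step 2: a repulsive interaction.}
There are $\psi\in\Gamma$, two of its arguments, labels $\pi,\pi'$ for them, and fixed levels for the other arguments, such that
\begin{equation}\label{eq:repel}
\psi(\pi_b,\pi'_{b'},\dots)=-\beta\one{b=b'}+\text{an additive function of }(b,b'),\qquad\beta>0.
\end{equation}
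If $|S|=2$, this is the failure of supermodularity, and $\pi=\pi'$. If $|S|\ge3$, a non-additive $\psi$ has a nonzero mixed second difference, and reversing $\pi'$ changes its sign.

\emph{Step 3: the fleet.}
Orient the edges of the graph and color them properly with the colors $1,\dots,2\Delta$. Introduce one unit for each vertex. For each edge $uv$ introduce two helper units $e,e'$ and three copies of $\psi$, each of weight $\gamma\lambda_{uv}/\beta$, whose two distinguished arguments are $(u,e)$, $(e',e)$ and $(e',v)$. Fill all other arguments with new \emph{frozen} units. Add frozen units without interactions until there are $m$ units.

We prescribe the \emph{allowed} levels of every unit at every date.
\begin{itemize}
\item A frozen unit has one allowed level: the one required by \eqref{eq:repel}, or any level if it has no interaction.
\item The helpers $e$ and $e'$ of an edge of color $k$ have the labels $\pi'$ and $\pi$, respectively, at date $3k$. At all other dates they have one allowed level.
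\item A vertex unit has a label at each date, and consecutive labels are linked. At date $3k$ the label is $\pi$ if the vertex is the tail of an edge of color $k$, and $\pi'$ if it is the head of one. This can be arranged by Step 1 if $|S|\ge3$, and by a constant label if $|S|=2$. As an exception, a vertex outside $V_0$ has only one allowed level at date $0$.
\end{itemize}

An allowed path is described by bits. Only two kinds of terms of $R$ depend on more than one bit: the switching costs of a vertex unit between consecutive labels, and the three interactions of an edge of color $k$ in period $3k$. Choose the integrated margins on allowed levels so that they cancel all other terms, and also the additive parts of these two kinds. Then add $-\gamma h_v$ to the integrated margin of $v$ in period $1$. Since
\[
\min_{b_e,b_{e'}}\big(\one{b_u=b_e}+\one{b_{e'}=b_e}+\one{b_{e'}=b_v}\big)=\one{b_u=b_v},
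\]
the reward of an allowed path, maximized over the helpers, is
\begin{equation}\label{eq:allowed}
-\sum_{v,n}\kappa_{v,n}\one{b_{v,n}\ne b_{v,n+1}}
-\gamma\sum_{uv}\lambda_{uv}\one{b_{u,3k(uv)}=b_{v,3k(uv)}}
-\gamma\sum_vh_v(b_{v,1}).
\end{equation}
Here $k(uv)$ is the color of $uv$, the first sum is over consecutive labeled dates, and $\kappa_{v,n}\ge\kappa/2$.

Set $\gamma=\kappa/(2\Delta^2+4\Delta)$. Replacing a nonconstant sequence $(b_{v,n})_n$ by the constant sequence with the same first term gains at least $\kappa/2$ in the first sum. It loses at most $\gamma(\Delta^2+2\Delta)=\kappa/2$ in the others. So the maximum of \eqref{eq:allowed}, given the bits $x$ at date $0$, is $Q(x)$.

Give each disallowed level the integrated margin $-K$. The other terms that involve a given unit at a given date are bounded by a constant independent of $K$ and $|V|$. For a large enough constant $K$, replacing a disallowed level by a fixed allowed one therefore increases the reward. Let $\iota(x)$ be the allowed regime at date $0$ with bits $x$, and let $\mathrm x(j_0)$ be the bits of $j_0$ after these replacements. Then \eqref{eq:encode} holds. Finally, spread each integrated margin over its period with a tent function of integral one that vanishes at the endpoints.
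\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(i) If all interactions are additive, the problem splits into $m$ problems with $|S|$ regimes each. Take the Doob family of each, and subtract from all its members the martingale of one fixed level. This leaves $\E U$ unchanged and gives rank at most $m(|S|-1)$. The pathwise maximum is found by dynamic programming, unit by unit.

In the two-level supermodular case, apply Lemma~\ref{lem:super}. The pathwise problem maximizes a supermodular function on $\{0,1\}^{Nm}$, which takes strongly polynomial time \cite{IFF}.

\smallskip
(ii) \emph{Step 1: a code.}
By Gallager's theorem on $(3,6)$-regular codes \cite[Chapter~2]{Gallager}, there is $\delta>0$ with the following property. For every large multiple $d$ of $6$ there is $A\in\{0,1\}^{d\times d/2}$, with three ones in each row and six in each column, such that every nonzero solution of $A^\top\mathsf t=0$ over $\mathbb F_2$ has Hamming weight $|\mathsf t|\ge\delta d$. Let $\mathcal C$ be the column space of $A$ over $\mathbb F_2$. Then $|\mathcal C|\le2^{d/2}$, and $\mathcal C^\perp$ is the set of these solutions together with zero.

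\emph{Step 2: the instance.}
The vector $X_1$ is standard Gaussian, and $X_t=X_1$ for $t\ge1$. Let $\theta_i$ be $X_1^i$ clipped to $[-1,1]$, and let $\omega_i=\one{\theta_i>0}$. With bits $x_i,s_i,z_i,z_i'$ for $i\le d$ and $y\in\{0,1\}^{d/2}$, define, in real arithmetic,
\[
\Psi=\sum_{i=1}^d\Big[\big(x_i+s_i+(Ay)_i+2z_i+2z_i'-4\big)^2+\theta_i^+-\theta_is_i\Big].
\]
All cross terms have nonnegative coefficients, and each bit occurs in at most six squares. Since $2bb'=\one{b=b'}+b+b'-1$, the function $\Psi$ has the form \eqref{eq:energy} with an absolute constant $\Delta$.

Apply Lemma~\ref{lem:encode}, with $V_0$ the set of bits $x_i$ and with $d$ the largest multiple of $6$ permitted by $m$. Then $d$ is of order $m$, and $d\le m$. The fleet has the regularity stated in the theorem, and the oscillation of its reward is at most $C_1m$ for a constant $C_1$.

The minimum of the $i$th square over $z_i,z_i'$ is $0$ if $x_i+s_i+(Ay)_i$ is even, and $1$ if it is odd. Also $\theta_i^+-\theta_is_i=|\theta_i|\one{s_i\ne\omega_i}$ and $|\theta_i|\le1$. Writing $\oplus$ for addition over $\mathbb F_2$, we obtain
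\begin{equation}\label{eq:Q}
Q(x)=-\gamma\min_{\mathsf c\in\mathcal C}\sum_{i=1}^d|\theta_i|\,(x_i\oplus\omega_i\oplus\mathsf c_i).
\end{equation}

\emph{Step 3: the gap.}
We have $Q\le0$ and $Q(\omega)=0$, so $D(0)=0$ by \eqref{eq:twostage}. For fixed $x$ and $\mathsf c$, the summands in \eqref{eq:Q} are independent copies of a variable $Z\ge0$ with $\PP(Z=0)=1/2$. Choose an absolute constant $t>0$ with $\E e^{-tZ}\le2^{-3/4}$. By Jensen's inequality,
\[
\exp\big(t\,\E Q(x)/\gamma\big)\le|\mathcal C|\,(\E e^{-tZ})^d\le2^{-d/4}.
\]
Hence $-\gamma d\le Y\le-\gamma d\log2/(4t)\le-cm$.

\emph{Step 4: the insider.}
Let $\eta\in(0,1/2]$. Independently of each other and of $W$, draw $\mathsf c$ uniformly from $\mathcal C$ and a vector $\mathsf e$ of independent Bernoulli$(\eta)$ bits. The insider sets
\[
x=\omega\oplus\mathsf c\oplus\mathsf e,\qquad \bj_0=\iota(x),
\]
and continues along a maximizer in \eqref{eq:encode}. By \eqref{eq:Q}, $\E R(\bj)\ge-\gamma\E|\mathsf e|=-\gamma\eta d$.

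The path is a function of $X_1$, $\mathsf c$ and $\mathsf e$, so $q_n=\nu_n$ for $n\ge1$. For $n=0$, let $u:\mathbb F_2^d\to[-1,1]$ have Fourier coefficients $\hat u$. Then
\[
\E[u(x)\mid\F_1]=\sum_{\mathsf t\in\mathcal C^\perp}\hat u(\mathsf t)\,(1-2\eta)^{|\mathsf t|}\,(-1)^{\mathsf t\cdot\omega}.
\]
The vector $\omega$ is uniform, so by Parseval's identity this variable has standard deviation at most $(1-2\eta)^{\delta d}$. Thus $\alpha(q)\le e^{-2\eta\delta d}$, and Theorem~\ref{thm:insider} gives
\[
D(r)\ge-\gamma\eta d-4C_1\sqrt N\,mr\,e^{-\eta\delta d}.
\]
If $\log(rm)\le\delta d/2$, take $\eta=\log(rm)/(\delta d)$ to get $D(r)\ge-(\gamma/\delta)\log(rm)-4C_1\sqrt N$. Otherwise $D(r)\ge Y\ge-\gamma d\ge-(2\gamma/\delta)\log(rm)$. In both cases $D(r)\ge D(0)-C\log(rm)$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:deep}}

\begin{proof}[Proof of Theorem~\ref{thm:express}]
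Call a quantity \emph{polynomial} if it is at most $\tilde c(\mathfrak n/\varepsilon)^{\tilde q}$, with constants as in the statement. We use the decomposition \eqref{eq:terms}. Its set $\T$ of terms has $O(\mathfrak n)$ elements. The plan is to hide the observed path in a random scenario tree, minimize $F$ on the tree by a symmetric algorithm, and read off the result along the hidden path.

\emph{Step 1: network data.}
Apply Assumption~\ref{as:data} with $\delta$ a small multiple of $\varepsilon/\mathfrak n$, and let $\rho=1-1/\Theta$. Taking positive and negative parts gives networks $\hat w_\tau\ge0$ of polynomial size with polynomially bounded outputs. Let $\hat R$ be the reward with weights $\hat w_\tau(W)$, and let $\bar R$ be the reward with weights
\[
\bar w_\tau=\E[\hat w_\tau(W^\rho)\mid\F_N].
\]
For $\tau\in\T_k$, both weights are $\F_k$-measurable. By (a) and (b), both are within $2\delta$ of $w_\tau$ in $L^1$. Hence
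\begin{equation}\label{eq:data}
\E\max_a|\hat R(a)-R(a)|\le\varepsilon,\qquad\E\max_a|\bar R(a)-R(a)|\le\varepsilon.
\end{equation}
The value $\hat Y$ for the reward $\hat R$ is thus at most $Y+\varepsilon$. Let $\hat H$ be a polynomial bound for $\sum_\tau\hat w_\tau\max|\psi_\tau|$. We call the grid in (a) the coarse grid.

\emph{Step 2: a random tree.}
Take a $B$-ary tree of depth $N$, and label its edges with independent copies of the coarse increments over one period. On the leftmost branch use the increments of $W^\rho$; take all other labels independent of $(W,W')$. Given the labels, a uniform leaf and its successive ancestors define a finite filtered space. The networks $\hat w_\tau$ define a problem of the form \eqref{eq:terms} on this space. Let $Y^B$ be its value and $F^B$ its functional from Section~\ref{sec:super}.

For a node $v$ of depth $n$, let $V_n(v,a)$ be the optimal expected sum of the terms in $\T_{n+1},\dots,\T_N$ in the model $\hat R$, given the labels leading to $v$ and given $a_n=a$. Then $V_n(v,a)$ is the expectation, over the label of a child $v'$, of
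\[
G(v',a)=\max_{a'}\Big(\sum_{\tau\in\T_{n+1}}\hat w_\tau\psi_\tau(a,a')+V_{n+1}(v',a')\Big),
\]
where $V_N=0$ and $|G|\le\hat H$. The tree values $V^B_n$ obey the same recursion with averages over the children. Therefore $e_n(v)=\max_a(V^B_n-V_n)(v,a)$ satisfies
\[
e_n(v)\le\frac1B\sum_{v'}e_{n+1}(v')+\max_a\Big(\frac1B\sum_{v'}G(v',a)-V_n(v,a)\Big).
\]
By \eqref{eq:hoeffding}, $\E Y^B\le\hat Y+N\hat H\sqrt{2m\log2/B}$. This is at most $Y+2\varepsilon$ for a polynomial $B$. Since $N$ is fixed, the tree has polynomial size.

\emph{Step 3: a symmetric solver.}
Work in $L^2$ of the uniform leaf. Let $\mathcal A$ be the linear map that sends $p$ to the conditional expectations on the tree of the $\sigma_n$, each given depth $n$. Then $\|\mathcal A\|^2\le|\T|$. Following \cite{Nesterov}, replace $s^+$ in $F^B$ by
\[
\max_{0\le y\le1}(ys-\mu y^2/2),\qquad\mu=\varepsilon/(Nm).
\]
The derivative of this function is $s/\mu$ clipped to $[0,1]$. The replacement lowers $F^B$ by at most $\varepsilon/2$ and makes its gradient $|\T|/\mu$-Lipschitz.

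Run projected gradient descent on the feasible set, with step $\mu/|\T|$, starting from the projection of $0$. After $k$ steps the objective exceeds its minimum by at most $|\T|\operatorname{diam}^2/(2\mu k)$ \cite[Theorem~10.21]{Beck}, where the diameter of the feasible set is polynomial. By Lemma~\ref{lem:super} on the tree, a fixed polynomial number of steps gives a feasible $p$ with $F^B(p)\le Y^B+\varepsilon$.

Each step consists of linear maps, clippings and the projections $(v,w)\mapsto\operatorname{Proj}_{w^+P_\tau}(v)$. Such a projection acts on boundedly many coordinates. It equals $w\operatorname{Proj}_{P_\tau}(v/w)$ for $w>0$ and zero otherwise, so it is continuous and affine on each of finitely many polyhedra. Every such map is a ReLU network \cite[Theorem~2.1]{ABMM}, and only finitely many different ones occur. Hence $p$ is a ReLU network of polynomial size in the labels, with polynomially bounded outputs. The map from the labels to $p$ commutes with the automorphisms of the tree.

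\emph{Step 4: the hidden path.}
Let a star denote evaluation at the leftmost leaf, and put $\bar p=\E[p^\star\mid\F_N]$. The cones $\{(v,w):w\ge0,\ v\in wP_\tau\}$ are closed and convex, so $\bar p$ is feasible for the weights $\bar w$.

Let $\mathcal G_n$ be generated by $W$ and $W'$ up to $t_n$. Given $\mathcal G_n$, the law of the labels is invariant under the automorphisms of the subtree below the leftmost node of depth $n$. These act transitively on the leaves of that subtree. Hence
\[
\E[\sigma^\star_n\mid\mathcal G_n]=\E[(\mathcal Ap)_n^\star\mid\mathcal G_n].
\]
Since $\F_n\subset\mathcal G_n$, Jensen's inequality gives $\E(\E_n\sigma^\star_{n,u})^+\le\E((\mathcal Ap)^\star_{n,u})^+$. By symmetry, the last expectation is the same at every leaf, and so is the expectation of $\hat R(0)$. The functional $\bar F$ of the reward $\bar R$ therefore satisfies
\[
\bar F(\bar p)\le\E F^B(p)\le Y+3\varepsilon.
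\]
Put $\zeta_n=\E_{n+1}\xi^\star_n-\E_n\xi^\star_n$. By Lemma~\ref{lem:super} and \eqref{eq:data}, the family $\langle j,\zeta_n\rangle$ has dual bound at most $Y+4\varepsilon$ for the true reward. Replacing $\zeta$ by $\tilde\zeta$ changes $U$ by at most $\sum_{n,u}|\zeta_{n,u}-\tilde\zeta_{n,u}|$. It remains to approximate each $\zeta_{n,u}$ in $L^2$, within $\varepsilon/(Nm)$, by a sum of the required form.

\emph{Step 5: discretization of the stochastic integral.}
Fix $n,u$ and write $\xi=\xi^\star_{n,u}$. Averaging $\xi$ over the labels off the leftmost branch gives a function $\varphi(W^\rho)$ of the coarse increments. Let $\varphi(W)=\sum_{i\ge0}I_i(f_i)$ be its Wiener chaos expansion. The kernels $f_i$ are constant on products of coarse cells, and Mehler's formula gives
\[
\E[\xi\mid\F_N]=\sum_{i\ge0}\rho^iI_i(f_i).
\]
Divide each coarse cell into $K$ equal cells. This defines the grid $(s_k)$, with mesh $\Delta s$ and increments $\Delta W_k$.

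Consider the part of $I_i(f_i)$ on which the latest time variable is alone in its fine cell. It has the form $\sum_k\langle Z_k,\Delta W_k\rangle$ with $Z_k\in L^2(\F_{s_k};\R^d)$. If $i'\le i$ points are independent and uniform in a coarse cell, the latest is alone in its fine cell with probability
\[
\frac{i'}K\sum_{a=0}^{K-1}(a/K)^{i'-1}\ge1-\frac iK.
\]
The remaining part of $I_i(f_i)$ therefore has squared norm at most $(i/K)\|I_i(f_i)\|_{L^2}^2$. Since $i\rho^{2i}\le(1-\rho)^{-1}=\Theta$, the squared distance from $\E[\xi\mid\F_N]-\E\xi$ to the space of sums of the above form is at most $\Theta\|\xi\|_\infty^2/K$. The orthogonal projection onto this space has the coefficients
\[
Z_k=\E[\xi\,\Delta W_k\mid\F_{s_k}]/\Delta s.
\]
Applying the $L^2$ contraction $\E_{n+1}-\E_n$, we obtain
\[
\Big\|\zeta_{n,u}-\sum_{t_n\le s_k<t_{n+1}}\langle Z_k,\Delta W_k\rangle\Big\|_{L^2}^2\le\frac{\Theta\|\xi\|_\infty^2}K.
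\]

\emph{Step 6: realization of the integrand.}
The coefficient $Z_k$ is the mean of $\xi\Delta W_k/\Delta s$ over the increments of $W$ after $s_k$, the increments of $W'$ and the other labels. When these variables are frozen, $\xi\Delta W_k/\Delta s$ is a bounded ReLU network of polynomial size in the increments of $W$ up to $s_k$. Let $\tilde Z_k$ be the average of $L$ independent draws of this network. Averaged over the draws,
\[
\E\Big|\sum_k\langle\tilde Z_k-Z_k,\Delta W_k\rangle\Big|^2=\sum_k\Delta s\,\E\|\tilde Z_k-Z_k\|^2\le\frac{\Theta Kd\,\|\xi\|_\infty^2}L,
\]
where the sums run over period $n$. Fix a draw that satisfies this bound, and let $\tilde Z_k$ be row $u$ of $z_k$. Polynomial $K$ and $L$ make the errors of Steps 5 and 6 at most $\varepsilon/(2Nm)$ each in $L^2$. Thus $\E U(M)\le Y+5\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/5$.

The inequality $Y\le\E U(M)$ is weak duality. The pathwise problem is a supermodular maximization, as in Theorem~\ref{thm:dichotomy}(i).
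\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trunk}]
The entries of $B^j_n$ serve as loadings, so the family has rank at most $dw\le mw$. Theorem~\ref{thm:dichotomy}(ii) gives $cm/2\le C\log(m^2w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:circuit}]
Take a circuit of polynomial size, with NAND gates and bounded fan-out, that accepts $(x,s,y)$ exactly when $y$ is a witness for $x\in L_s$. Give each input and each gate a bit. For a gate with inputs $a,b$ and output $o$, the polynomial
\[
ab+2o(a+b)-2(a+b)-3o+3
\]
vanishes if the gate is evaluated correctly and is at least $1$ otherwise. Let $\omega$ be the coin, with heads coded as $1$. Let $\Psi$ be the sum of the gate polynomials, of $\one{s\ne\omega}$, and of the indicator that the output bit is $0$. It has the form \eqref{eq:energy} with an absolute constant $\Delta$.

Apply Lemma~\ref{lem:encode} with $V_0$ the bits of $x$. Then $Q(x)=-\gamma\one{x\notin L_\omega}$, so $D(0)=0$ and $Y=-\gamma/2$ by \eqref{eq:twostage}. The increment $\Delta M_0^{\iota(x)}$ equals $\lambda(x)$ on heads and $-\lambda(x)$ on tails, and all later increments vanish. Hence
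\[
2\,\E U(M)\ge\max_{x\in L_0\cap\{0,1\}^k}\lambda(x)-\min_{x\in L_1\cap\{0,1\}^k}\lambda(x),
\]
which proves the claim.
\end{proof}

\end{document}
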